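# Online Learning with Prior Knowledge of Random Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a few randomly revealed coordinates of the current cost vector help against Lipschitz policies on a $d$-dimensional state space. For $d\ge3$ the minimax regret without them is $\Theta(T^{1-1/d})$. On the Euclidean ball, revealing a fixed coordinate leaves this rate unchanged. One random coordinate lowers it to $\Theta(T^{1-4/(3d)})$ and two lower it to $\Theta(T^{1-2/d})$. Further coordinates change nothing as long as one stays hidden. The same exponents hold on every smooth convex body, and on the ball we also find the exact orders for $d=1,2$. On a polytope there is a dichotomy for $d\ge3$: $m$ random coordinates give bounded regret if every edge direction has at most $m$ nonzero entries, and otherwise they leave the rate unchanged.

## 1 Introduction

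Suppose a buyer divides each day's order among $n$ suppliers. She knows the weather, and before ordering she happens to see today's price at one or two of the suppliers. She would like to do as well as the best rule that makes the order a Lipschitz function of the weather. How much are those few prices worth to her?

Both kinds of prior knowledge were introduced by Hazan and Megiddo [HM07], who studied them separately. They showed that revealing the first coordinate of a linear cost, if it is bounded away from zero, gives logarithmic regret against a fixed point of the ball. They also defined the *$L$-regret*, which is measured against Lipschitz policies, and proved a lower bound of $\Omega(T^{1-1/d})$ for it. That bound was later shown to be tight up to logarithms for $d\ge2$ [RST15, CGGG17]. In this paper we ask whether revealed coordinates can overcome it.

Advance information about the cost has mostly been studied against a fixed comparator. Correlated hints give logarithmic regret on strongly convex sets [DFHJ17, BCKP20], and queries give logarithmic regret even with bandit feedback [BCKP23]. A comparison of two chosen actions gives bounded regret [BGIKM23], and remains useful when it is noisy or rare [DGLR26]. One could run such an algorithm separately in each cell of an $\varepsilon$-net of the states. However, even bounded regret per cell gives only $\varepsilon^{-d}+\varepsilon T\gtrsim T^{1-1/(d+1)}$, which is worse than the rate with no advance information.

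A fixed coordinate turns out not to help, while random coordinates help by polynomial factors. The size of the gain depends on how well one can move along the boundary of the decision set using only a few coordinates. To our knowledge, these are the first rates for this problem.

We begin in section 3 with polytopes, where the mechanism is easiest to see. Section 4 gives the main theorem and the algorithm for the ball. Section 5 proves the matching lower bounds and relates them to online regression.

## 2 Preliminaries

Let $\mathcal P\subset\mathbb R^n$, $n\ge2$, be convex and compact. We write $\mathbb B$ for the unit ball, $e_1,\dots,e_n$ for the standard basis, and $\Pi_{\mathcal P}$ for the projection onto $\mathcal P$. Norms are Euclidean for vectors and Hilbert–Schmidt for operators. Let $X_L$ be the set of $L$-Lipschitz *policies* $u:[0,1]^d\to\mathcal P$.

We fix $\mathcal P$, $n$, $d$ and $L>0$. The positive constants $C,\kappa$, and those implicit in asymptotic notation, depend only on these. The horizon $T$ is large and known.

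**The protocol.** Fix $1\le m\le n-1$. In round $t$ the adversary selects a state $k_t\in[0,1]^d$ and a cost $c_t\in[-1,1]^n$. A uniformly random $m$-element set $S_t\subset[n]$ is then drawn. The player sees $k_t$, $S_t$ and $(c_{ti})_{i\in S_t}$, picks $x_t\in\mathcal P$, and then sees $c_t$. We denote by $V_m(T)$ the minimax expected value of the $L$-regret
$$\sum_{t=1}^T c_t\cdot x_t-\min_{u\in X_L}\sum_{t=1}^T c_t\cdot u(k_t).$$

Let $\bar x_t$ be the average of $x_t$ over $S_t$. Our upper bounds control $\sum_t c_t\cdot(\bar x_t-u(k_t))$ for every sequence and every $u\in X_L$, so they hold against adaptive adversaries. Our lower bounds use random sequences drawn in advance, padded with zero costs if necessary.

**The grid.** The *grid* is a sequence of $T$ states at pairwise distances at least $T^{-1/d}$. If $\varepsilon$ is a small enough multiple of $T^{-1/d}$, any values in $[-\varepsilon,\varepsilon]$ on the grid extend to the cube with the same minimum and maximum, and with any prescribed positive Lipschitz constant. We also use the 1-Lipschitz curve
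$$q(y)=\frac{e_1+ye_2}{\sqrt{1+y^2}}.$$
The point $q(y)$ is the best response in $\mathbb B$ to the cost $-(e_1+ye_2)$.

The lower bound of [HM07] survives the revelation of a fixed coordinate.

**Lemma 1.** *Let $\mathcal P=\mathbb B$. If the revealed coordinate is always the first, the minimax $L$-regret is $\Omega(T^{1-1/d})$, even when $|c_{t1}|=1$.*

*Proof.* On the grid, let $c_t=-(e_1+\xi_te_2)$ with independent fair signs $\xi_t$. Every algorithm has expected cost at least $-T$. The policy $q\circ f$ with $f(k_t)=\varepsilon\xi_t$ pays $-T(1+\varepsilon)/\sqrt{1+\varepsilon^2}\le-T(1+\varepsilon/2)$. ∎

## 3 A first case: polytopes

**Theorem 2.** *Let $\mathcal P$ be a polytope.*

*(i) If every edge direction of $\mathcal P$ has at most $m$ nonzero coordinates, then $V_m(T)=O(1)$ for every $d$.*

*(ii) Otherwise $V_m(T)=\Omega(T^{1-1/d})$, and this is tight for $d\ge3$.*

For example, take the experts problem with $n\ge3$ and $d\ge3$. Seeing the cost of one random expert leaves the rate unchanged, while seeing two makes the $L$-regret bounded. We prove (i) here, and (ii) in sections 4.2 and 5.1.

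*Proof of (i).* For a vertex $v$, let $v^S$ be the cheapest among $v$ and its neighbours $v'$ with $v'-v$ supported in $S$. The player can compute $v^S$.

For any vertex $v^*$, the vector $v^*-v$ is a nonnegative combination of the edge vectors at $v$, with coefficients summing to at most $C$. So if $v^*$ is optimal and $v$ is not, some neighbour improves on $v$ by at least $c\cdot(v-v^*)/C$. That neighbour is available with probability at least $1/\binom nm$. Hence, for some $\kappa\in(0,1)$,
$$\mathbf E\,c\cdot v^S\le(1-\kappa)\,c\cdot v+\kappa\min_{p\in\mathcal P}c\cdot p.$$
Write each $y\in\mathcal P$ as a convex combination $\sum\mu_vv$ of vertices, and let *rule $y$* play $\sum\mu_vv^S$. This rule satisfies $c\cdot\bar x\le c\cdot p$ for all $p\in\mathcal P_y:=(1-\kappa)y+\kappa\mathcal P$.

The set $\mathcal P_y$ is a neighbourhood of $y$ relative to $\mathcal P$. Indeed, if $p\in\mathcal P$ is near $y$, then $y+(p-y)/\kappa$ satisfies the constraints that are tight at $y$ and also those that are slack. By Lebesgue's number lemma there is a constant $\varepsilon>0$ such that every $z\in\mathcal P$ has a point $y(z)$ with $\mathcal P\cap(z+2\varepsilon\mathbb B)\subset\mathcal P_{y(z)}$.

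Split the states into $O(1)$ cells of diameter at most $\varepsilon/L$, and store a point $z\in\mathcal P$ in each. In a round, take the point $z$ of the current cell and use rule $y(z)$. Then replace $z$ by the minimizer $z'$ over $\mathcal P$ of $F(p)+B\|p-z\|^2$, where
$$F(p)=\min\{c\cdot p':p'\in\mathcal P,\ \|p'-p\|\le\varepsilon\},\qquad B=\sqrt n\,\operatorname{diam}(\mathcal P)/\varepsilon^2.$$
The minimum value is at least $c\cdot\bar x$. This follows from the choice of $y(z)$ if $\|z'-z\|\le\varepsilon$, and from the choice of $B$ otherwise.

Let $u^*$ be the value of a policy $u$ at a fixed point of the cell. Then $F(u^*)\le c\cdot u(k_t)$. Since $F$ is convex, the optimality of $z'$ gives
$$c\cdot u(k_t)+B\|u^*-z\|^2\ge c\cdot\bar x+B\|u^*-z'\|^2.$$
Summing over the rounds, each cell contributes at most $B\operatorname{diam}(\mathcal P)^2$ to the $L$-regret. ∎

## 4 The Euclidean ball

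On the ball, $\mathcal P_y$ is not a relative neighbourhood of a boundary point $y$, and intermediate rates appear.

**Theorem 3.** *For $\mathcal P=\mathbb B$, the order of $V_m(T)$, up to constant factors, is as follows.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $m=1$ | $\sqrt{\log T}$ | $T^{1/3}(\log T)^{2/3}$ | $T^{1-4/(3d)}$ |
| $2\le m\le n-1$ | $1$ | $\log\log T$ | $T^{1-2/d}$ |

### 4.1 An algorithm that attains these rates

The algorithm maintains a guess $z$ of the comparator's current action. It turns $z$ and the revealed coordinates into a decision by the following rule.

**The decision rule.** For $m=1$ the rule has a parameter $0<h\le1/(2n)$, and $\sigma=h/2$. For $m\ge2$, let $\sigma=1/(4n^2)$. First replace $z$ by $\Pi_{\mathbb B}z$. If $z\neq0$, put $a=z/\|z\|$.

- If $\|z\|\le1-\sigma$, play the average over revealed $i$ of $z-(1-\|z\|)\operatorname{sgn}(c_i)e_i$.
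- If $\|z\|>1-\sigma$ and $m\ge2$, form one point for each revealed pair $\{i,j\}$. Start from $a$, and replace $(a_i,a_j)$ by the vector of equal length opposite to $(c_i,c_j)$, leaving it unchanged if $c_i=c_j=0$. Play the average of these points.
- If $\|z\|>1-\sigma$ and $m=1$, play $(x'+x'')/2$. Here $x'$ is $a$ with the sign of $a_i$ reversed if $c_ia_i>0$, and
$$x''=(1-h^2c_i^2)\,a-hc_i(e_i-a_ia).$$

The decision is feasible, since $\|x''\|^2\le(1-h^2c_i^2)^2+h^2c_i^2\le1$. Re-optimizing revealed coordinates is the idea of [HM07]. The step proportional to depth, and the term $w(1-\|p\|^2)$ below, follow [DFHJ17, BCKP20].

**Lemma 4.** *Put $w=\|c\|^2/(4n^2)$ if $m=1$, and $w=\|c\|/(4n)$ if $m\ge2$. For all $z\in\mathbb R^n$, $c\in[-1,1]^n$ and $p\in\mathbb B$,*
$$c\cdot(\bar x-p)+w(1-\|p\|^2)\le\begin{cases}4n^2\|p-z\|^2/h+2n^2wh^2,&m=1,\\ 32n^4w\,\|p-z\|^2,&m\ge2.\end{cases}$$

The proof is in the appendix. The lemma explains the exponents. Two coordinates allow a rotation that stays on the sphere, and a guess with error $\varepsilon$ then costs $\varepsilon^2$. With one coordinate, a tangential step of length $h$ loses $h^2$ to curvature. The cost becomes $\min_h(\varepsilon^2/h+h^2)\asymp\varepsilon^{4/3}$.

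The guesses come from an implicit form of the online ridge regression update [Vov01, AW01].

**Algorithm TRACK.** Round $t$ has a nonzero feature $\phi_t$ in a Hilbert space $H$ and a weight $w_t\in[0,1]$. Start with $A_1=I$ and the zero map $U_1:H\to\mathbb R^n$.

- Let $z_t=U_t\phi_t$ and $v_t=\langle\phi_t,A_t^{-1}\phi_t\rangle$.
- Apply the decision rule to $z_t$, with $h=4n^2v_t$ if $m=1$.
- After seeing $c_t$, take $w_t$ from Lemma 4. Let $p_t$ minimize $c_t\cdot p+w_t\|p\|^2+\|p-z_t\|^2/v_t$ over $\mathcal P$.
- Set $U_{t+1}=U_t+(p_t-z_t)(A_t^{-1}\phi_t)^*/v_t$ and $A_{t+1}=A_t+w_t\phi_t\phi_t^*$.

**Lemma 5.** *Suppose that $\mathcal P=\mathbb B$, or that all $w_t$ are set to zero. For any decisions, put*
$$\Delta_t=\max_{p\in\mathcal P}\big\{c_t\cdot(\bar x_t-p)+w_t(1-\|p\|^2)-\|p-z_t\|^2/v_t\big\}.$$
*If $U:H\to\mathbb R^n$ is linear and $U\phi_t\in\mathcal P$ for all $t$, then $\sum_tc_t\cdot(\bar x_t-U\phi_t)\le\|U\|^2+\sum_t\Delta_t$.*

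*Proof.* Let $u_t=U\phi_t$ and $D_t=\operatorname{tr}\big((U-U_t)A_t(U-U_t)^*\big)$. Expanding, and using $U_{t+1}\phi_t=p_t$,
$$D_t-D_{t+1}=\|u_t-z_t\|^2/v_t-(w_t+1/v_t)\|u_t-p_t\|^2.$$
By the optimality of $p_t$ and strong convexity, this is at least
$$c_t\cdot(p_t-u_t)+w_t(\|p_t\|^2-\|u_t\|^2)+\|p_t-z_t\|^2/v_t\ \ge\ c_t\cdot(\bar x_t-u_t)-\Delta_t.$$
Sum over $t$, and use $D_1=\|U\|^2$ and $D_{T+1}\ge0$. ∎

By Lemma 4,
$$\begin{aligned}m=1:&\quad\Delta_t\le32n^6w_tv_t^2&&\text{if }v_t\le1/(8n^3),\\ m\ge2:&\quad\Delta_t\le0&&\text{if }w_tv_t\le1/(32n^4).\end{aligned}\tag{1}$$
If a set of rounds before $t$ has total weight $W>0$, then, summing over that set,
$$v_t\le\Big\|\phi_t-\sum_\tau\frac{w_\tau}W\phi_\tau\Big\|^2+\frac1W.\tag{2}$$
To see this, write $v_t=\max_f\{2\langle f,\phi_t\rangle-\langle f,A_tf\rangle\}$, split $\phi_t$ into the weighted average and the remainder, and complete the squares.

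For $d\ge2$ we use smoothed Sobolev features. Sobolev kernels were used for online regression in [ZGGR21].

**Lemma 6.** *There are vectors $\Phi(k,r)\in\ell^2$, for $k\in[0,1]^d$ and $0<r\le1$, with the following properties.*

*(a) For each $u\in X_L$ there is a linear map $U_0$ with $\|U_0\|^2\le C$ and $\|U_0\Phi(k,r)-u(k)\|\le Cr$ for all $k,r$.*

*(b) $\|\Phi(k,r)\|^2$ is at most $C\log(2/r)$ for $d=2$, and at most $Cr^{2-d}$ for $d\ge3$.*

*(c) If $d=2$, $N\ge2$, $r\le1/N$ and $\|k-k'\|\le3Nr$, then $\|\Phi(k,r)-\Phi(k',2r)\|^2\le C\log N$.*

*Proof of the upper bounds in Theorem 3.* In each case we choose the features and exhibit a map $U$ with $U\phi_t=u(k_t)$. Let $\iota_1,\dots,\iota_T$ be orthonormal vectors orthogonal to $\ell^2$, and let $s>0$ be a scale parameter.

*Case 1: $d\ge3$, or $d=2$ and $m=1$.* Put $r=T^{-1/d}$. Let $R=T^{1-2/d}$ for $d\ge3$ and $R=\log T$ for $d=2$. Take
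$$\phi_t=s\big(\Phi(k_t,r)+r\sqrt T\,\iota_t\big),$$
so that $v_t\le\|\phi_t\|^2\le Cs^2R$. Let $U=U_0/s$ on $\ell^2$, and choose $U\iota_t$ so that $U\phi_t=u(k_t)$. By Lemma 6(a), $\|U\iota_t\|\le C/(s\sqrt T)$. Hence $\|U\|^2\le C/s^2$.

For $m\ge2$, let $s^2$ be a small multiple of $1/R$. By (1), the $L$-regret is $O(R)$. For $m=1$, let $s^2=(TR^2)^{-1/3}$. Then $v_t=O((R/T)^{1/3})$ is small, and the $L$-regret is
$$O(s^{-2}+Ts^4R^2)=O\big((TR^2)^{1/3}\big).$$

*Case 2: $d=1$.* Take $\phi_t=s(1,\mathbf 1_{[0,k_t]})\in\mathbb R\oplus L^2[0,1]$ and $U(b,g)=(bu(0)+\int gu')/s$. Then $v_t\le2s^2$ and $\|U\|^2\le(1+L^2)/s^2$. For $m\ge2$, a small constant $s$ gives $O(1)$.

For $m=1$, take $s^2=1/\sqrt{\log T}$. Given $0<\theta\le2s^2$, split $[0,1]$ into at most $4s^2/\theta$ intervals of length at most $\theta/(2s^2)$. Features from one interval are at squared distance at most $\theta/2$. By (2), $v_t\le\theta$ once the interval of $k_t$ has accumulated weight $2/\theta$. The rounds with $v_t>\theta$ therefore have total weight at most $\min\{T,12s^2/\theta^2\}$. It follows that
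$$\sum_tw_tv_t^2\le\int_0^12\theta\min\{T,12s^2/\theta^2\}\,d\theta\le1+24s^2\log T.$$
The $L$-regret is $O(s^{-2}+s^2\log T)=O(\sqrt{\log T})$.

*Case 3: $d=2$ and $m\ge2$.* Rounds with $c_t=0$ cost nothing, and we make no update in them. Put $N=\lceil\log_2T\rceil$ and $W_0=192n^4$. Maintain a quadtree of the unit square. Assign each round to the current leaf containing $k_t$, and split a leaf once its assigned weight reaches $W_0$. For a round assigned to depth $j$, set $r_t=2^{-j}/N$ and
$$\phi_t=s\,\Phi(k_t,r_t)+(W_0w_t)^{-1/2}\iota_t.$$
Since $U_t\iota_t=0$, the guess $z_t$ can be computed before $w_t$ is known. The decision rule does not use $v_t$.

If $j\ge1$, apply (2) to the rounds assigned to the parent cell, together with Lemma 6(c). If $j=0$, use Lemma 6(b). In both cases,
$$w_tv_t\le Cs^2\log N+3/W_0.$$
So if $s^2$ is a small multiple of $1/\log N$, then $\Delta_t\le0$ for all $t$.

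Define $U$ as in Case 1. Then $\|U\|^2\le C/s^2+C\sum_tw_tr_t^2$. Each cell receives weight at most $W_0+1$, so
$$\sum_tw_tr_t^2\le\sum_{j<N}4^j(W_0+1)\frac{4^{-j}}{N^2}+T4^{-N}=O(1).$$
The $L$-regret is $O(\log N)=O(\log\log T)$. ∎

### 4.2 Extensions to other decision sets

**Ignoring the coordinates.** For any $\mathcal P$, take $w_t=0$ and $x_t=\Pi_{\mathcal P}z_t$. Then $\Delta_t\le nv_t/4$. For $d\ge3$, Case 1 with $s^2=(TR)^{-1/2}$ gives $L$-regret $O(\sqrt{TR})=O(T^{1-1/d})$. This recovers the rate without advance information, and shows that Lemma 1 and Theorem 2(ii) are tight for $d\ge3$.

**Smooth bodies.** Call $\mathcal P$ *smooth* if $\mathcal P=K+\rho\mathbb B$ for some compact convex $K$ and some $\rho>0$. Strict convexity is not required. The following is proved in the appendix.

**Corollary 7.** *If $\mathcal P$ is smooth and $d\ge3$, then $V_1(T)=\Theta(T^{1-4/(3d)})$, and $V_m(T)=\Theta(T^{1-2/d})$ for $2\le m\le n-1$.*

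## 5 Limitations of random coordinates

### 5.1 Hiding the cost behind noise

The adversary adds noise that is visible in the revealed coordinates but has almost no effect on the best response.

*Proof of the lower bound in Theorem 2(ii).* Let $[v,v+g]$ be an edge such that $g$ has more than $m$ nonzero coordinates. Choose $c_0\in[-\frac12,\frac12]^n$ whose set of minimizers is this edge. Choose $0<\rho\le\frac14$ so that every cost within $2\rho$ of $c_0$ is minimized at $v$ or at $v+g$.

For each $m$-element set $S$ there is a vector $g^S\perp g$ that agrees with $g$ on $S$, because $g$ has a nonzero coordinate outside $S$. Fix $\theta>0$ with $\theta\|g\|\le\rho$ and $4\theta\|g^S\|\le\rho$ for all $S$. Let $Z$ be uniform in the ball of radius $\rho$ in $g^\perp$. On the grid, draw independent costs
$$c=\begin{cases}c_0+\theta g+Z&\text{with probability }1-2^{-n},\\ c_0-\theta g+Z/2&\text{with probability }2^{-n}.\end{cases}$$
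Call the second type *exceptional*. On $S$, an exceptional cost agrees with $c_0+\theta g+(Z/2-2\theta g^S)$. The density of $Z/2-2\theta g^S$ is at most $2^{n-1}$ times that of $Z$. So, given the revealed coordinates, the round is exceptional with probability at most $\frac12$.

The conditional mean of $c$ thus has a nonnegative inner product with $g$, and it lies within $2\rho$ of $c_0$. No algorithm can do better in expectation than always playing $v$. On the other hand, let $f(k_t)=\varepsilon$ in exceptional rounds and $f(k_t)=0$ otherwise. The policy $v+fg$ improves on $v$ by $2^{-n}\theta\|g\|^2\varepsilon T=\Omega(T^{1-1/d})$ in expectation. ∎

On the ball, only the length of the cost is irrelevant to the best response. We therefore draw the cost from a thin ellipse whose long axis points at the origin.

**Lemma 8.** *Let $y\in[\frac12,1]$ and $\delta\in(0,1]$, and let $\Theta$ be uniform on $[0,2\pi)$. Put*
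$$X=2+\cos(\Theta+\delta),\qquad Y=2+\cos(\Theta-\delta),\qquad c=-\tfrac14(Xe_1+yYe_2).$$

*(a) If $x\in\mathbb B$ depends on $c$ through only one coordinate, then $\mathbf E\,c\cdot(x-q(y))\ge-C\delta^4$.*

*(b) There is $b=b(y)\ge\frac1{12}$ such that, for all $\eta\in\mathbb R$,*
$$c\cdot\big(q(y)-q(y+\eta)\big)\ge b\,\eta\sin\delta\sin\Theta-C\eta^2.$$

*Proof.* (a) We have $\mathbf E[Y\mid X]=2+(X-2)\cos2\delta$, which is within $2\delta^2$ of $X$. The same holds with $X$ and $Y$ exchanged. So the conditional mean of $c$ given any one coordinate is $-\mu(e_1+y'e_2)$, with $\mu\in[\frac14,\frac34]$ and $|y'-y|\le2\delta^2$. The best response $q(y')$ improves on $q(y)$ by
$$\tfrac12\mu\sqrt{1+y'^2}\,\|q(y')-q(y)\|^2\le C\delta^4.$$

(b) Since $Y-X=2\sin\delta\sin\Theta$, we have $-c\cdot q'(y)=b\sin\delta\sin\Theta$ with $b=\frac12y(1+y^2)^{-3/2}$. The second derivative of $q$ is bounded, so Taylor's theorem gives the claim. ∎

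*Lower bound in Theorem 3 for $m=1$, $d\ge3$.* On the grid, use independent costs from Lemma 8 with $y=\frac34$. Compare with $q(y+f)$, where $f(k_t)=\varepsilon\operatorname{sgn}\sin\Theta_t$. The expected $L$-regret is at least
$$T(\kappa\varepsilon\delta-C\varepsilon^2-C\delta^4).$$
If $\delta$ is a small multiple of $\varepsilon^{1/3}$, this is $\Omega(T\varepsilon^{4/3})=\Omega(T^{1-4/(3d)})$. ∎

*Lower bound for $m=1$, $d=2$.* We use the theorem of Ajtai, Komlós and Tusnády [AKT84]: the shortest matching between two independent samples of $N$ uniform points in the unit square has expected length $\Omega(\sqrt{N\log N})$. By Kantorovich duality and symmetrization, independent uniform points $k_i$ and fair signs $\xi_i$ satisfy
$$\mathbf E\sup_f\sum_{i\le N}\xi_if(k_i)=\Omega(\sqrt{N\log N}),\tag{3}$$
where $f$ ranges over the 1-Lipschitz functions with $|f|\le2$.

Let $M=\lfloor T^{2/5}\rfloor$. Place $M^2$ squares of side $\ell=1/(2M)$ in the unit square, at mutual distances at least $\ell$. Draw $N=\lfloor T/M^2\rfloor$ uniform states in each. Use independent costs as before, and let $\xi_t=\operatorname{sgn}\sin\Theta_t$.

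Apply (3), rescaled, in every square. The resulting functions together form a 4-Lipschitz function bounded by $2\ell$. Extend it to the unit square and multiply by $L/4$. This gives an $L$-Lipschitz $f$ with $|f|\le C\ell$ and $\mathbf E\sum_t\xi_tf(k_t)\ge\kappa\sqrt{T\log T}$. The magnitudes $|\sin\Theta_t|$ are independent of the states and signs, and hence of $f$. By Lemma 8, the expected regret against $q(y+f)$ is at least
$$\kappa\delta\sqrt{T\log T}-CT^{1/5}-CT\delta^4.$$
Take $\delta$ to be a small multiple of $(\log T/T)^{1/6}$. ∎

### 5.2 The relation to online regression

The remaining bounds embed the problem of predicting a Lipschitz function from its exact values. On the line, its optimal absolute loss is $\Theta(\sqrt{\log T})$ [KL95, Lon00]. The critical case is treated further in [DMM26, Lemma A.6], which includes a planar construction with logarithmic bumps. The random functions below are of these known types, and we claim no novelty for them.

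Let $\psi\in C^1(\mathbb R^d)$ vanish outside $(-\frac12,\frac12)^d$. Assume that $\|\nabla\psi\|\le\frac12$ and that $\nabla\psi$ is $\Gamma$-Lipschitz. Take an even integer $M\ge1+4\sqrt d\,\Gamma$ and an integer $J$ with $J\int\|\nabla\psi\|^2\le\frac1{32}$.

Start with $f_0=0$. In stage $j=1,\dots,J$, split the cube into cells $Q$ of side $M^{-j}$, with centres $k_Q$. Call $Q$ *live* if $\|\nabla f_{j-1}\|\le\frac12$ throughout $Q$. With fresh fair signs $\xi_Q$, put
$$f_j(k)=f_{j-1}(k)+\sum_{Q\text{ live}}\xi_QM^{-j}\psi\big(M^j(k-k_Q)\big).$$

**Lemma 9.** *Each $f_j$ is 1-Lipschitz, and $|f_j|\le\frac12$. A live cell of stage $j$ satisfies $f_J(k_Q)=f_{j-1}(k_Q)+\xi_QM^{-j}\psi(0)$. In expectation, at least half the cells of each stage are live.*

*Proof.* The gradient bound follows by induction, and $f_j$ vanishes on the boundary of the cube. Since $M$ is even, $k_Q$ lies on cell boundaries in all later stages, where the new terms vanish.

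The signs are fair, so $\mathbf E\int\|\nabla f_{j-1}\|^2\le J\int\|\nabla\psi\|^2\le\frac1{32}$. On a cell of stage $j$, the gradient $\nabla f_{j-1}$ varies by at most $\sqrt d\,M^{-j}\sum_{i<j}\Gamma M^i\le\frac14$. Hence $\|\nabla f_{j-1}\|\ge\frac14$ throughout every cell that is not live. By Markov's inequality, these cells have expected total volume at most $\frac12$. ∎

Put $\lambda=\min\{L,\frac12\}$ and $\eta_j=\lambda M^{-j}\psi(0)$. For a cell of stage $j$, put $y_Q=\frac34+\lambda f_{j-1}(k_Q)$. The adversary visits the centres of the live cells, stage by stage. We compare with the policy $q(\frac34+\lambda f_J)$, whose value at $k_Q$ is $q(y_Q+\xi_Q\eta_j)$.

*Lower bound for $m=1$, $d=1$.* Take $J=\lfloor\frac14\ln T\rfloor$, $M=6$, and $\psi(x)=\cos^2(\pi x)/(20\sqrt J)$ on $[-\frac12,\frac12]$. Then $\Gamma\le1$ and $J\int\psi'^2=\pi^2/800$, so the hypotheses hold.

At a live cell of stage $j$, spend $N_j=\lfloor\theta/\eta_j\rfloor$ rounds, where $\theta$ is a small constant. Draw the costs independently from Lemma 8 with $y=y_Q$ and $\delta=\sqrt{\eta_j}$. Then *define* $\xi_Q$ as the sign of $\sum\sin\Theta_t$ over these rounds. This is a fresh fair sign, and $\mathbf E|\sum\sin\Theta_t|\ge\kappa\sqrt{N_j}$. For small $\theta$ and large $T$, the expected regret in the cell is at least
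$$\kappa\eta_j^{3/2}\sqrt{N_j}-CN_j\eta_j^2=\Omega(\eta_j).$$
The total is $\Omega(\sum_j6^j\eta_j)=\Omega(\sqrt J)$. The number of rounds is $O(\sqrt J\,36^J)$, which is at most $T$. ∎

*Lower bounds for $m\ge2$.* We use costs $c_t=-(e_1+y_te_2)$ with $y_t\in[\frac12,1]$, and a policy that plays the optimum $q(y_t)$ in every round. The regret of each round is then nonnegative.

Suppose that, given the past, $y_t=y\pm\eta$ with a fair sign. With probability at least $1/n$ the second coordinate is hidden, and the player's expected cost is then at least $-\sqrt{1+y^2}$. The expected regret of the round is therefore at least
$$\frac1n\Big(\tfrac12\sqrt{1+(y+\eta)^2}+\tfrac12\sqrt{1+(y-\eta)^2}-\sqrt{1+y^2}\Big)\ge\frac{\eta^2}{6n}.\tag{4}$$
For $d=1$, a single round gives $\Omega(1)$. For $d\ge3$, the grid with $y_t=\frac34\pm\varepsilon$ gives $\Omega(T^{1-2/d})$.

For $d=2$, put $a=(\ln T)^{-1/2}$, $\Lambda=\ln(1+1/(4a^2))$, and
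$$\psi(x)=\int_{\|x\|}^\infty\frac{a\rho\,(1-2\rho)_+}{a^2+\rho^2}\,d\rho.$$
Direct estimates give
$$\|\nabla\psi\|\le\tfrac12,\qquad\Gamma\le2/a,\qquad\int\|\nabla\psi\|^2\le\pi a^2\Lambda,\qquad\psi(0)\ge a(\Lambda/2-1).$$
Take $M=2\lceil7/a\rceil$ and $J=\lfloor1/(32\pi a^2\Lambda)\rfloor$. Spend one round at each live cell, with $y_t=y_Q+\xi_Q\eta_j$. This uses at most $2M^{2J}=T^{1/(32\pi)+o(1)}$ rounds. By (4) and Lemma 9, the expected $L$-regret is $\Omega(J\psi(0)^2)=\Omega(\Lambda)=\Omega(\log\log T)$. This completes the proof of Theorem 3. ∎

*Remark 1.* The lower bounds for $m=1$, and the one in Theorem 2(ii), hold even if the player chooses which coordinates to see. We have not determined the optimal dependence on $n$ and $L$, or the exact order in Theorem 2(ii) for $d\le2$.

## A Proof of Lemma 4

Projection only decreases $r:=\|p-z\|$, so assume $z\in\mathbb B$. Assume also that $c\ne0$. In both cases of the lemma, $\|c\|\le n$ and $w\le\|c\|/(4n)$. Let $E$ denote the left-hand side.

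**Interior guesses.** Suppose $\|z\|\le1-\sigma$. Then $c\cdot\bar x\le c\cdot z-(1-\|z\|)\|c\|/n$, and $1-\|p\|^2\le2(1-\|z\|+r)$. Hence
$$E\le\|c\|\Big(2r-\frac\sigma{2n}\Big)\le\frac{2n\|c\|r^2}\sigma.$$
This gives the claim for both values of $\sigma$.

**Guesses near the sphere.** Now suppose $\|z\|>1-\sigma$. Put
$$\alpha=c\cdot a,\qquad\beta=\|c-\alpha a\|,\qquad\gamma=\|c\|+\alpha,\qquad G=c\cdot(a-\bar x).$$
Both $\beta^2=\gamma(\|c\|-\alpha)$ and $\gamma^2$ are at most $2\|c\|\gamma$. Also $(\alpha+2w)_+\le\gamma$, and
$$\|c\|\gamma=\beta^2+\alpha\gamma\le\beta^2+2\|c\|\alpha_+.\tag{5}$$
Let $\zeta=1-a\cdot p$. Then $0\le\zeta\le\sigma+r$ and $1-\|p\|^2\le2\zeta$. The component of $p$ orthogonal to $a$ has norm at most $r$. Therefore
$$E\le-G+(\alpha+2w)\zeta+\beta r\le-G+\sigma(\alpha+2w)_++r\sqrt{8\|c\|\gamma}.\tag{6}$$

*The case $m\ge2$.* Here $G$ is the average over all pairs $S=\{i,j\}$ of
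$$G_S=c_S\cdot a_S+\|c_S\|\|a_S\|,$$
where the subscript denotes restriction to $S$. Since $G_S\ge2(c_S\cdot a_S)_+$, we have $G\ge4\alpha_+/n$. Moreover,
$$2\|c\|G_S\ge G_S\big(\|c_S\|\|a_S\|-c_S\cdot a_S\big)=(c_ia_j-c_ja_i)^2.$$
By Lagrange's identity the right side sums to $\beta^2$ over the pairs. So $G\ge\beta^2/(n^2\|c\|)$, and (5) yields $\gamma\le2n^2G$. Substituting in (6),
$$E\le-\frac\gamma{4n^2}+r\sqrt{8\|c\|\gamma}\le8n^2\|c\|r^2\le32n^4wr^2.$$

*The case $m=1$.* We have
$$c\cdot(a-x')=2(c_ia_i)_+,\qquad c\cdot(a-x'')=hc_i(c_i-\alpha a_i)+h^2c_i^2\alpha.$$
Average over $i$, and then use (5) and $h\le1/(2n)$:
$$G\ge\frac{\alpha_+}n+\frac{h\beta^2}{2n}-\frac{h^2\|c\|^2}2\ge\frac{\alpha_+}{2n}+\frac{h\|c\|\gamma}{2n}-2n^2wh^2.$$
If $\alpha+2w>0$, then $\gamma\ge\|c\|/2$, and so $2w\le\|c\|\gamma/n^2$. Thus, in all cases,
$$\sigma(\alpha+2w)_+\le\frac{\alpha_+}{2n}+\frac{h\|c\|\gamma}{4n}.$$
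Substituting in (6),
$$E\le-\frac{h\|c\|\gamma}{4n}+r\sqrt{8\|c\|\gamma}+2n^2wh^2\le\frac{8nr^2}h+2n^2wh^2.$$
Since $8n\le4n^2$, the lemma follows. ∎

## B Proof of Lemma 6

Let $\chi_\omega$, $\omega\in\{0,1,\dots\}^d$, be the orthonormal basis of $L^2[0,1]^d$ with $\chi_\omega(k)$ proportional to $\prod_j\cos(\pi\omega_jk_j)$. Define
$$\Phi(k,r)_\omega=\frac{e^{-\pi^2\|\omega\|^2r^2/2}\,\chi_\omega(k)}{\sqrt{1+\pi^2\|\omega\|^2}}.$$

(a) Write $u=\sum\hat u_\omega\chi_\omega$. Let $U_0$ send the basis vector indexed by $\omega$ to $\sqrt{1+\pi^2\|\omega\|^2}\,\hat u_\omega$. Integration by parts and Bessel's inequality give
$$\|U_0\|^2\le\int\Big(\|u\|^2+\sum_j\|\partial_ju\|^2\Big)\le C.$$
Extend $u$ evenly and 2-periodically in each variable, which keeps it $L$-Lipschitz. Then $U_0\Phi(k,r)=\mathbf E\,u(k+rZ)$ for a standard Gaussian $Z$. This is within $L\sqrt d\,r$ of $u(k)$.

(b) The term $\omega=0$ contributes 1 to $\|\Phi(k,r)\|^2$. The shell $2^i\le\|\omega\|<2^{i+1}$ contributes at most $C2^{i(d-2)}\exp(-4^ir^2)$. Sum over $i\ge0$.

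(c) The entries at $\omega=0$ agree. For $0<\|\omega\|\le1/(Nr)$, the entries differ by at most
$$C\big(\|\omega\|Nr+\|\omega\|^2r^2\big)/\|\omega\|=O(Nr).$$
There are $O((Nr)^{-2})$ such $\omega$, so they contribute $O(1)$. By the shell estimate, the remaining frequencies contribute $O(\log N)$ to the squared norm of each vector. ∎

## C Proof of Corollary 7

Rescale so that $\mathcal P=K+\mathbb B$.

**Upper bounds.** Project the guess onto $\mathcal P$, call the result $z$, and let $o=\Pi_Kz$. Apply the decision rule in the ball $o+\mathbb B$, which contains $z$ and lies in $\mathcal P$.

Let $p\in\mathcal P$ and $r=\|p-z\|$. The projection property gives $(z-o)\cdot(p-o)\le\|z-o\|$. Hence
$$\|p-o\|^2\le r^2+2\|z-o\|-\|z-o\|^2\le1+r^2.$$
So the projection of $p$ onto $o+\mathbb B$ is within $r^2/2$ of $p$ and within $r$ of $z$. Applying Lemma 4 to that point gives
$$c\cdot(\bar x-p)\le\begin{cases}5n^2r^2/h+nh^2,&m=1,\\ 9n^4r^2,&m\ge2.\end{cases}$$
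Run TRACK with $w_t=0$ and $h=5n^2v_t$. When $v_t$ is below a small constant, $\Delta_t=O(v_t^2)$ for $m=1$ and $\Delta_t\le0$ for $m\ge2$. Case 1 of section 4.1 needs nothing more.

**Lower bounds.** We use the following consequence of the almost everywhere differentiability of monotone maps [Mig76]. If $F$ is a finite convex function, then at almost every point $\mu$ it is differentiable, and all subgradients at $\mu+v$ lie within $O(\|v\|)$ of $\nabla F(\mu)$ as $v\to0$.

For $m=1$, choose such a point $y\in(\frac12,1)$ for $F(y)=\max_{o\in K}(o_1+yo_2)$, and let $o$ be a maximizer there. Then $F(y')-(o_1+y'o_2)=O((y'-y)^2)$. Linear optimization over $K+\mathbb B$ splits into optimization over $K$ and over $\mathbb B$. So Lemma 8 holds on $\mathcal P$, for this $y$, with $o+q$ in place of $q$. The grid argument of section 5.1 gives $\Omega(T^{1-4/(3d)})$.

For $m\ge2$, choose such a point $\mu\in(0,1)^n$ for the support function $F$ of $\mathcal P$. Maximizers $p_\pm$ of $(\mu\pm\varepsilon e_2)\cdot p$ over $\mathcal P$ are $O(\varepsilon)$ apart. On the grid, let $c_t=-(\mu\pm\varepsilon e_2)$ with independent fair signs, where $\varepsilon$ is a small multiple of $T^{-1/d}$. Some $L$-Lipschitz policy with values in $[p_-,p_+]$ is then optimal in every round. As in (4), each round has expected regret at least
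$$\frac1n\Big(\tfrac12F(\mu+\varepsilon e_2)+\tfrac12F(\mu-\varepsilon e_2)-F(\mu)\Big).$$
The function $F-\|\cdot\|$ is convex and $\mu_1>0$, so this is $\Omega(\varepsilon^2)$. The total is $\Omega(T^{1-2/d})$. ∎
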